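\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short convergence proof for the\\ multiobjective memory gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Chen, Yang and Zhao for the multiobjective memory gradient method. Evaluating one sublinear function at the search direction shows that the direction satisfies an angle condition with constant $1/3$. For both stepsize strategies, convergence then follows from a telescoping sum. The proof also gives more than the original theorem: the criticality measures are square summable, the level set need not be bounded, and the rate $1/\sqrt{k}$ holds with no exceptional case.

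\medskip
\noindent\emph{Keywords:} Multiobjective optimization, Memory gradient method, Angle condition, Global convergence
\end{abstract}

\section{Introduction}

Models in engineering, finance and machine learning often involve several competing criteria, and so lead to \emph{multiobjective optimization problems} (MOPs). Descent methods treat such a problem by decreasing all objectives at each step. Their aim is to approach a \emph{Pareto critical} point, at which no direction decreases every objective to first order.

The basic method of this kind is due to Fliege and Svaiter \cite{FS}. It moves along a steepest descent direction $v(x)$, which vanishes exactly at Pareto critical points. Its rate $1/\sqrt{k}$ on non-convex problems was established by Fliege, Vaz and Vicente \cite{FVV}. Lucambio P\'erez and Prudente \cite{LP} added a multiple of the preceding direction to obtain conjugate gradient methods. In scalar optimization, methods that retain several past directions were studied by Cragg and Levy \cite{CL} and by Narushima and Yabe \cite{NY}, among others.

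Building on \cite{NY}, Chen, Yang and Zhao \cite{CYZ} introduced the multiobjective memory gradient (MMG) method with two stepsize strategies. Their main result \cite[Theorem 4.1]{CYZ} states that
\begin{equation}\label{liminf}
\liminf_{k\to\infty}\|v(x^k)\|=0
\end{equation}
if the initial level set is bounded and the Jacobian is Lipschitz continuous on an open set containing it.\footnote{All numbering in, and comments on, \cite{CYZ} refer to its arXiv version.} The proof first establishes a sufficient descent condition by a case analysis. It then supposes that \eqref{liminf} fails, uses bounds on $v(x^k)$ and on the search directions $d^k$ to control $\langle v(x^k),d^k\rangle$, expands $\|d^k\|^2$, and completes a square to contradict a Zoutendijk-type condition. Peng, Zhang and Yao \cite{PZY} reuse this argument for nonmonotone line searches; further variants of the method are listed in the introduction of \cite{CZZW}. We know of no shorter proof of the theorem. Direct analyses exist for sufficient descent directions with $\|d^k\|\le C\|v(x^k)\|$ \cite{La,LCLSY}, but MMG directions need not obey such a bound (Remark \ref{unbounded}). It is natural to ask whether their length has to be controlled at all.

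The goal of this paper is to show that it does not. Under both stepsize strategies, the step $x^{k+1}-x^k$ is unchanged when $d^k$ is multiplied by a positive number. It therefore suffices to prove the scale-invariant \emph{angle condition}
\[
\max_{i}\,\langle\nabla F_i(x^k),d^k\rangle<-\tfrac13\|v(x^k)\|\|d^k\|,
\]
and we obtain this from a single application of sublinearity. That step is our contribution. It replaces both the sufficient descent lemma and the argument by contradiction. The passage from an angle condition to convergence is the classical reasoning associated with Zoutendijk; see \cite[Chapter 3]{NW}, and \cite{LP,FVV} for multiobjective versions. We include it in full, so that the proof of the main theorem depends on no cited result.

Section 2 fixes the notation. Section 3 recalls the method and proves the angle condition. Global convergence is proved in Section 4. Section 5, which is not needed for the main theorem, discusses rates, and Section 6 concludes.

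\section{Preliminaries}

Let $\langle m\rangle=\{1,\ldots,m\}$ and $e=(1,\ldots,1)^\top\in\mathbb{R}^m$. The symbols $\preceq$ and $\succeq$ denote componentwise inequalities, and $\mathbb{R}^n$ carries the Euclidean inner product and norm. The problem under study is
\[
\min_{x\in\mathbb{R}^n}\ F(x)=(F_1(x),\ldots,F_m(x))^\top,
\]
with each $F_i:\mathbb{R}^n\to\mathbb{R}$ continuously differentiable. As in \cite{CYZ}, the norm of a matrix is the largest Euclidean norm of its rows. In particular, the Jacobian $JF$ satisfies $\|JF(x)\|=\max_{i}\|\nabla F_i(x)\|$. Put
\[
\psi(x,d)=\max_{i\in\langle m\rangle}\langle\nabla F_i(x),d\rangle,
\qquad
v(x)=\mathop{\rm argmin}_{d\in\mathbb{R}^n}\Big\{\psi(x,d)+\frac12\|d\|^2\Big\}.
\]
The minimizer exists and is unique by strong convexity. A point $x$ is \emph{Pareto critical} if $\psi(x,d)\ge0$ for all $d$, or equivalently if $v(x)=0$ \cite{FS}.

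A function $q:\mathbb{R}^n\to\mathbb{R}$ is \emph{sublinear} if it is subadditive and positively homogeneous. Then $q(\sum_j c_ju_j)\le\sum_jc_jq(u_j)$ whenever all $c_j\ge0$. We need only the following standard facts.

\begin{proposition}\label{basic}
For every $x\in\mathbb{R}^n$:
\begin{enumerate}
\item[\rm(i)] $\psi(x,\cdot)$ is sublinear, and $|\psi(x,d)|\le\|JF(x)\|\|d\|$ for all $d$;
\item[\rm(ii)] $\psi(x,v(x))=-\|v(x)\|^2$ and $\|v(x)\|\le\|JF(x)\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
A maximum of linear functions is sublinear, and the bound in (i) is the Cauchy--Schwarz inequality. By the definition of $v(x)$, the function $t\mapsto t\psi(x,v(x))+\frac12t^2\|v(x)\|^2$ attains its minimum over $t>0$ at $t=1$. Its derivative vanishes there, which is the identity in (ii). By (i), $\|v(x)\|^2\le\|JF(x)\|\|v(x)\|$, and the last claim follows.
\end{proof}

\section{Multiobjective memory gradient method}

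We recall the method of \cite{CYZ}, including the parameter rule used in its convergence theorem.

\medskip
\noindent\textbf{MMG algorithm.}
\begin{description}
\item[Step 0] Take $x^0\in\mathbb{R}^n$ and an integer $N\ge1$. Set $k=0$.
\item[Step 1] Compute $v(x^k)$, and terminate if it is zero.
\item[Step 2] Let $N_k=\min\{k,N\}$. Select $\gamma_k>0$ and numbers $\phi_{kj}$ such that
\begin{equation}\label{phi}
\gamma_k\phi_{kj}>\psi(x^k,d^{k-j})+\|JF(x^k)\|\|d^{k-j}\|,\qquad j\in\langle N_k\rangle.
\end{equation}
With the sum understood to be empty for $k=0$, set
\begin{equation}\label{dk}
d^k=\gamma_kv(x^k)+\sum_{j=1}^{N_k}\beta_{kj}d^{k-j},
\qquad
\beta_{kj}=\frac{-\psi(x^k,v(x^k))}{N_k\phi_{kj}}.
\end{equation}
\item[Step 3] Obtain $\alpha_k>0$ from one of the strategies in Section 4. Set $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and go to Step 1.
\end{description}

In \cite{CYZ} it is also required that $\gamma_k\ge\gamma^*$ for some $\gamma^*>0$; we will not need this. Since termination occurs only at a Pareto critical point, we suppose, as in \cite{CYZ}, that $v(x^k)\ne0$ for all $k$. The right side of \eqref{phi} is nonnegative by Proposition \ref{basic}(i). Hence $\phi_{kj}>0$, and Proposition \ref{basic}(ii) gives
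\begin{equation}\label{weights}
\beta_{kj}>0,\qquad\sum_{j=1}^{N_k}\beta_{kj}\phi_{kj}=\|v(x^k)\|^2\qquad(k\ge1).
\end{equation}

The following lemma is the key step. It holds for any choice of stepsizes.

\begin{lemma}\label{angle}
For every $k$, the direction \eqref{dk} satisfies
\[
\psi(x^k,d^k)<-\frac13\|v(x^k)\|\|d^k\|.
\]
In particular, $d^k\neq0$ and $\psi(x^k,d^k)<0$.
\end{lemma}

\begin{proof}
Write $v=v(x^k)$. We must show that $q(d^k)<0$, where $q$ is the sublinear function
\[
q(d)=3\psi(x^k,d)+\|v\|\|d\|.
\]
By Proposition \ref{basic}, $q(v)=-2\|v\|^2$, which settles the case $k=0$. By the same proposition, each of $\psi(x^k,d)$ and $\|v\|\|d\|$ is at most $\|JF(x^k)\|\|d\|$. So for $k\ge1$, condition \eqref{phi} gives
\[
q(d^{k-j})\le2\psi(x^k,d^{k-j})+2\|JF(x^k)\|\|d^{k-j}\|<2\gamma_k\phi_{kj}.
\]
Sublinearity and \eqref{weights} now yield
\[
q(d^k)\le\gamma_kq(v)+\sum_{j=1}^{N_k}\beta_{kj}q(d^{k-j})<-2\gamma_k\|v\|^2+2\gamma_k\|v\|^2=0.\qedhere
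\]
\end{proof}

\begin{remark}
The closest earlier estimate is $\psi^2(x^k,d^k)/\|d^k\|^2\ge\|v(x^k)\|^2/(4+\eta^2)$, in the proof of \cite[Theorem 4.1]{CYZ}. There $\eta$ is a constant with $\langle v(x^k),d^k\rangle\le\eta|\psi(x^k,d^k)|$. For $m=1$, the setting of \cite{NY}, one can take $\eta=1$, so an angle condition is not new in the scalar case. For general $m$, the constant $\eta$ of \cite{CYZ} depends on an upper bound for $\|d^k\|$ and on the supposition $\inf_k\|v(x^k)\|>0$. Lemma \ref{angle} needs neither.
\end{remark}

\section{Convergence analysis}

Let $\mathcal{L}=\{x\in\mathbb{R}^n:F(x)\preceq F(x^0)\}$, and consider the following assumptions.
\begin{description}
\item[(A1)] At least one $F_i$ is bounded below on $\mathcal{L}$.
\item[(A2)] There are an open set $\mathcal{B}\supseteq\mathcal{L}$ and $L>0$ with $\|JF(x)-JF(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal{B}$.
\item[(A3)] $\mathcal{L}$ is bounded.
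\end{description}
The theorem of \cite{CYZ} assumes (A2) and (A3). We use only (A1) and (A2). This is weaker, because (A3) implies (A1) by the continuity of $F$. The set $\mathcal{B}$ need not be convex.

Both stepsize strategies are defined in terms of $\tau_k=-\psi(x^k,d^k)/\|d^k\|^2$, which is positive by Lemma \ref{angle}.

\medskip
\noindent\textbf{Stepsize-I strategy.} For fixed $\rho,\delta\in(0,1)$, the stepsize $\alpha_k$ is the largest $t\in\{\tau_k,\delta\tau_k,\delta^2\tau_k,\ldots\}$ with
\begin{equation}\label{armijo}
F(x^k+td^k)\preceq F(x^k)+\rho t\psi(x^k,d^k)e.
\end{equation}

\noindent\textbf{Stepsize-II strategy.} The stepsize is $\alpha_k=\tau_k/(2L)$.

\medskip
The resulting algorithms are called MMG-I and MMG-II. We treat them together, setting
\[
\omega=\frac{\rho}{9}\min\Big\{1,\frac{2\delta(1-\rho)}{L}\Big\}\quad\text{for MMG-I},
\qquad
\omega=\frac1{24L}\quad\text{for MMG-II}.
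\]

\begin{lemma}\label{decrease}
Under {\rm(A2)}, MMG-I and MMG-II are well defined, their iterates lie in $\mathcal{L}$, and
\begin{equation}\label{dec}
F(x^k)-F(x^{k+1})\succeq\omega\|v(x^k)\|^2e\qquad\text{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $x^k\in\mathcal{L}$, as is true for $k=0$, and put $h=-\psi(x^k,d^k)=\tau_k\|d^k\|^2$. Lemma \ref{angle} gives $\tau_kh\ge\|v(x^k)\|^2/9$. We first verify the usual quadratic bound
\begin{equation}\label{quad}
F(x^k)-F(x^k+td^k)\succeq th\Big(1-\frac{Lt}{2\tau_k}\Big)e
\end{equation}
for $0\le t\le2\tau_k/L$. Let $T\in(0,\infty]$ be the first time at which the ray $x^k+sd^k$, $s\ge0$, meets the closed set $\mathbb{R}^n\setminus\mathcal{B}$. For $0\le s<T$ and every $i$, (A2) gives $\langle\nabla F_i(x^k+sd^k),d^k\rangle\le-h+Ls\|d^k\|^2$. Integrating yields \eqref{quad} for all finite $t\in[0,T]$. If $T\le2\tau_k/L$, then \eqref{quad} would place $x^k+Td^k$ in $\mathcal{L}\subseteq\mathcal{B}$. Hence $T>2\tau_k/L$, as required.

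For MMG-II, \eqref{quad} with $t=\tau_k/(2L)$ shows that every objective decreases by at least $3\tau_kh/(8L)=9\omega\tau_kh$.

For MMG-I, \eqref{quad} implies \eqref{armijo} whenever $0<t\le2(1-\rho)\tau_k/L$. So the backtracking stops, with either $\alpha_k=\tau_k$ or $\alpha_k/\delta>2(1-\rho)\tau_k/L$. By \eqref{armijo}, every objective decreases by at least $\rho\alpha_kh\ge9\omega\tau_kh$.

In both cases \eqref{dec} follows. In particular $x^{k+1}\in\mathcal{L}$, which completes the induction.
\end{proof}

We can now prove the main theorem. Put $\Delta=\min_{i\in\langle m\rangle}\big(F_i(x^0)-\inf_{\mathcal{L}}F_i\big)$, which is finite under (A1).

\begin{theorem}\label{main}
Let $\{x^k\}$ be generated by MMG-I or MMG-II. If {\rm(A1)} and {\rm(A2)} hold, and in particular if {\rm(A2)} and {\rm(A3)} hold, then
\begin{equation}\label{sum}
\sum_{k=0}^\infty\|v(x^k)\|^2\le\frac{\Delta}{\omega},
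\qquad\text{and hence}\qquad
\lim_{k\to\infty}\|v(x^k)\|=0.
\end{equation}
\end{theorem}

\begin{proof}
Let $i$ attain the minimum defining $\Delta$. Summing the $i$th component of \eqref{dec} and using $x^K\in\mathcal{L}$, we get
$\omega\sum_{k=0}^{K-1}\|v(x^k)\|^2\le F_i(x^0)-F_i(x^K)\le\Delta$ for every $K\ge1$.
\end{proof}

\begin{remark}\label{unbounded}
The proof in \cite{CYZ} uses the boundedness of $\{d^k\}$, asserted in \cite[Remark 4.1]{CYZ}. This does not follow from (A2) and (A3) alone. Take $m=n=1$ and $F(x)=x^2/2$, and run MMG-II with $x^0=L=N=\gamma_k=1$. Then $x^k=2^{-k}$ and $d^k<0$, so the right side of \eqref{phi} is zero. The admissible choice $\phi_{k1}=(x^k)^2/2$ gives $\beta_{k1}=2$, and thus $|d^k|\ge2^k$. Theorem \ref{main} covers such runs as well.
\end{remark}

\section{Convergence rate}

In \cite[Theorem 5.1]{CYZ}, the rate $1/\sqrt{k}$ is obtained unless $\|v(x^k)\|/\|d^k\|$ tends to zero along a subsequence. This exception can be removed.

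\begin{theorem}\label{rate}
Under the assumptions of Theorem \ref{main}, for every $k\ge1$,
\[
\min_{0\le j\le k-1}\|v(x^j)\|\le\sqrt{\frac{\Delta}{\omega k}}.
\]
\end{theorem}

\begin{proof}
The smallest of the first $k$ terms of the series in \eqref{sum} is at most $\Delta/(\omega k)$.
\end{proof}

Inequality \eqref{dec} also gives a linear rate, by the standard argument, under a Polyak--\L ojasiewicz condition of the kind studied in \cite{TFY}.

\begin{theorem}\label{linear}
Let {\rm(A2)} hold, and let the iterates of MMG-I or MMG-II converge to $\bar x$. Put $g(x)=\min_{i}(F_i(x)-F_i(\bar x))$. If $\kappa g(x)\le\frac12\|v(x)\|^2$ on $\mathcal{L}$ for some $\kappa>0$, then $2\kappa\omega<1$ and
\[
0<g(x^k)\le(1-2\kappa\omega)^kg(x^0)\qquad\text{for all }k.
\]
\end{theorem}

\begin{proof}
By \eqref{dec}, each $F_i(x^k)$ decreases strictly to $F_i(\bar x)$, so $g(x^k)>0$. Again by \eqref{dec},
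$0<g(x^{k+1})\le g(x^k)-\omega\|v(x^k)\|^2\le(1-2\kappa\omega)g(x^k)$.
\end{proof}

A different linear rate is stated in \cite[Theorem 5.2]{CYZ}. It concerns runs of MMG-I that converge to a Pareto critical point $\bar x$ with $\|d^k\|/\|v(x^k)\|$ bounded. It asserts that every component of $F(x^k)-F(\bar x)$ decays geometrically, provided that (A2) and (A3) hold and that, for some $\kappa>0$,
\begin{equation}\label{A4}
\kappa(F(x)-F(\bar x))\preceq\tfrac12\|JF(x)\|^2e\qquad\text{for all }x\in\mathbb{R}^n.
\end{equation}
For $m=1$ this follows from Theorem \ref{linear}. The next example shows that it fails for $m=2$.

\begin{example}
Let $n=1$, $F(x)=(x^4,(x+1)^2)^\top$, $x^0=1/4$ and $\bar x=0$. Then $\bar x$ is Pareto critical, $\mathcal{L}=[-1/4,1/4]$, and (A2) and (A3) hold. Since $\|JF(x)\|^2=\max\{16x^6,4(x+1)^2\}$, considering $|x|\ge1/4$ and $|x|<1/4$ separately gives \eqref{A4} with $\kappa=1/2$.

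Run MMG-I with $\rho=1/2$ and $N=\gamma_k=\phi_{k1}=1$. Suppose inductively that $z=x^k\in(0,1/4]$ and, if $k\ge1$, that $|d^{k-1}|\le1/8$. The right side of \eqref{phi} is then at most $5/8$, so $\phi_{k1}=1$ is admissible. We have $v(z)=-4z^3$ and $d^k<0$, and \eqref{dk} gives
\[
|d^k|\le|v(z)|+\tfrac18|v(z)|^2\le2|v(z)|\le\tfrac18.
\]
The first trial point is $z-4z^3=z(1-y)$, where $y=4z^2\le1/4$, and \eqref{armijo} requires a decrease of $8z^6=2yz^4$. The decrease of $F_1$ is $z^4(1-(1-y)^4)\ge z^4(4y-6y^2)\ge2yz^4$. That of $F_2$ is no smaller, since $F_2'\ge F_1'$ on $[0,1/4]$. So the trial point is accepted, and the induction continues.

Thus $x^{k+1}=x^k-4(x^k)^3$ decreases to $0$, and $|d^k|/|v(x^k)|\le2$ for all $k$. However, $F_1(x^{k+1})/F_1(x^k)\to1$, so $F_1(x^k)-F_1(\bar x)$ does not decay geometrically.
\end{example}

\section{Conclusions}

We have shown that the parameter rule of the MMG method forces an angle condition with an absolute constant, and that one sublinear function suffices to see this. The global convergence theorem of \cite{CYZ} then follows from the standard decrease estimate, under weaker assumptions and with a stronger conclusion. As the algorithm is unchanged, we refer to \cite{CYZ} for numerical experiments.

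The proof of Lemma \ref{angle} uses neither the stepsizes nor the fact that the vectors $d^{k-j}$ are earlier search directions. It is therefore available for other line searches, such as the nonmonotone ones of \cite{PZY}, and for other choices of stored vectors, as long as \eqref{phi} holds.

\end{document}
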